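\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\Oreg}{\Omega_{\rm reg}}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\varepsilon}
\newcommand{\pt}{\partial}
\DeclareMathOperator{\Div}{div}
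\DeclareMathOperator{\dist}{dist}

\title{\bf Null Controllability for Degenerate Parabolic Equations with Measurable Coefficients across Curved Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parabolic equations on smooth domains of any dimension $d\ge2$ containing layers foliated by the closed level sets of a smooth function $r$ without critical points. The conductivities $w(r)$ across the level sets and $b(r)$ along them are bounded and merely measurable, and $b$ is bounded below. The profile $w$ may degenerate, provided that $1/w$ is integrable in the interior and $r^\kappa/w$ is integrable at the boundary $r=0$ for some $\kappa<1$. Outside the layers the coefficients are Lipschitz and elliptic. We prove null controllability, in any time and with bounded controls, from every space-time set of positive measure located where the coefficients are Lipschitz and elliptic, or where the geometry of the layers is analytic. When the level sets are parallel, we obtain the optimal cost $e^{C/T}$ for time-independent control regions and, on measurable subsets of the Lipschitz region, the optimal spectral inequality $e^{C\sqrt\lambda}$. Separation of variables is replaced by a Carleman estimate that involves neither derivatives nor the variation of $w$ and $b$.
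\end{abstract}

\section{Introduction}

The subject of this paper is the null controllability of
\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp-\Div(A\nabla\vp)=\mathbf 1_Df,&\text{in }Q=\Om\times(0,T),\\
\vp=0,&\text{on }\pt\Om\times(0,T),\\
\vp(0)=\vp^0,&\text{in }\Om,
\end{cases}
\end{equation}
where $D\subset Q$ is measurable and $A=A(z)$ describes a layered medium that may degenerate. The boundary condition is understood in the form sense of Section \ref{S2}.

\begin{assumption}[Assumptions and notations]\label{H}
Let $\Om$ be a bounded smooth domain of $\R^d$, $d\ge2$, or more generally the interior of a compact connected smooth Riemannian manifold with boundary. The divergence is taken with respect to a smooth positive density $dz$. Fix $M\ge1$ and $\kappa\in[0,1)$.

(i) A \emph{layer} is a subset $L\subset\overline\Om$ with a diffeomorphism $L\simeq\Sigma\times[0,\ell]$, where $\Sigma$ is a closed connected manifold. The last coordinate is denoted by $r$, and $\mathbf n=\nabla r/|\nabla r|$. We are given finitely many disjoint layers. Each of their faces $\{r=0\}$, $\{r=\ell\}$ either lies in $\Om$ or is a component of $\pt\Om$, and each component of $\pt\Om$ is a face.

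(ii) In each layer,
\[
A=w(r)\,\mathbf n\otimes\mathbf n+b(r)\,(I-\mathbf n\otimes\mathbf n),
\]
where the profiles $w,b$ are measurable and satisfy
\begin{equation}\label{hyp}
0<w\le M,\qquad M^{-1}\le b\le M,\qquad \int_0^\ell\frac{\min\{r,\ell-r\}^\kappa}{w(r)}\,dr\le M .
\end{equation}

(iii) Let $\Om_0$ be the open set formed by the complement of the layers and by a thin margin, $\{r<\ell_0\}$ or $\{r>\ell-\ell_0\}$, along each face lying in $\Om$. On $\Om_0$ the matrix $A$ is symmetric, $M^{-1}\le A\le M$ and $|\nabla A|\le M$.

A layer is \emph{parallel} if $|\nabla r|\equiv1$. It is \emph{analytic} if the metric, the density and $r$ are real analytic in its interior. Neither property restricts $w$ or $b$. We write $\Oreg$ for the set of points of $\Om$ near which $A$ is Lipschitz and uniformly elliptic, and $\Om_*$ for the union of $\Oreg$ and the interiors of the analytic layers. Finally,
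\[
(\sigma,k)=(\tfrac12,1)\ \text{ if all layers are parallel},\qquad (\sigma,k)=(\tfrac23,2)\ \text{ otherwise}.
\]
\end{assumption}

For the model $w=r^\alpha$ in one dimension, null controllability holds exactly when $\alpha<2$ \cite{CMV1}, and the optimal spectral inequality is proved in \cite{BPS}. Planar domains with open control regions are treated in \cite{CMV2}. Yang, Gu, Guo and Shokor \cite{YGGS} obtained null controllability from measurable sets on $\mathbb T\times(0,1)$ for $A={\rm diag}(1,r^\alpha)$ and $0<\alpha<1$. They use Fourier series in the angle and the analyticity of $r^\alpha$, and they point out that separation of variables is confined to special domains. The range $1\le\alpha<2$ on the same cylinder is considered in \cite{YZ}. Liu and Wu \cite{LW} study, in general domains, matrices that vanish like $r^\alpha$ in all directions. For that different class the sharp spectral exponent is $1/(2-\alpha)$, and they obtain controllability for $\alpha<1$. These works all rely on the explicit form or the differentiability of the weight.

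In one dimension no differentiability is needed \cite{AlE,ApE,Zhu}, even in degenerate cases \cite{MRR,BLR}. For general matrices in dimension three or more, however, unique continuation fails below Lipschitz regularity \cite{Plis,KMiller}. Positive results for discontinuous media concern finitely many smooth interfaces \cite{DOP,LRR,LRL}, or flat strata in a product domain with a profile of bounded variation \cite{BDL}. We know of no earlier result for curved layers with a measurable profile, even for a scalar conductivity bounded above and below.

The method of this paper keeps one consequence of separation of variables. In a product domain, the rate at which a mode grows across the layers increases with its tangential frequency, however rough the profiles are. We express this monotonicity as a differential inequality for a quadratic functional on the level sets, and in that form it survives curvature. Such functionals go back to Agmon and Nirenberg \cite{AN}. The new point is to build both the functional and the Carleman weight from two Riccati equations attached to $w$ and $b$, so that the profiles are never differentiated. The remaining steps use the Lebeau--Robbiano strategy \cite{LR,JL}, propagation of smallness \cite{LM,BM,Ves}, and the telescoping method \cite{LMiller,PW,AEWZ}.

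The main results are the following three theorems.

\begin{theorem}\label{T1}
Under Assumption \ref{H}, let $T>0$ and suppose that $D\cap(\Om_*\times(0,T))$ has positive measure. Then there is $C_D$ such that every solution of \eqref{eq} with $f=0$ satisfies
\begin{equation}\label{obs}
\|\vp(T)\|_{L^2(\Om)}\le C_D\iint_D|\vp|\,dz\,dt .
\end{equation}
If $D$ lies over the union of $\Om_0$ and the analytic layers, then $C_D$ depends on $A$ only through $M$ and $\kappa$. If $D=G\times(0,T)$ with $|G\cap\Om_*|>0$ and $T\le1$, one can take $C_D=e^{C/T^k}$ with $C$ independent of $T$.
\end{theorem}

\begin{theorem}\label{T2}
With the hypotheses of Theorem \ref{T1}, each $\vp^0\in L^2(\Om)$ is driven to $\vp(T)=0$ by a control satisfying $\|f\|_{L^\infty(Q)}\le C_{D'}\|\vp^0\|_{L^2(\Om)}$, where $D'=\{(z,T-t):(z,t)\in D\}$.
\end{theorem}

Let $E_\la$ be the spectral subspace of $\cA=-\Div(A\nabla\cdot)$ for the interval $[0,\la]$.

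\begin{theorem}\label{T3}
Under Assumption \ref{H}, let $K\subset\Oreg$ be compact and $\eta>0$. There is $C$ such that, for all measurable $G\subset K$ with $|G|\ge\eta$, all $\la\ge1$ and all $u\in E_\la$,
\[
\|u\|_{L^2(\Om)}\le e^{C\sqrt\la}\|u\|_{L^2(G)}
\]
if all layers are parallel. In general the same inequality holds with the factor $e^{C\la^{2/3}\log(2\la)}$.
\end{theorem}

Here are three special cases.
\begin{itemize}
\item Let $\Om$ be any smooth bounded domain. Near $\pt\Om$ take $r=\dist(\cdot,\pt\Om)$, $b=1$ and $w=r^\alpha$ with $0\le\alpha<2$, and let $A$ be locally Lipschitz and elliptic in $\Om$. Then $\Om_*=\Om$, so every $D$ of positive measure is allowed.
\item The cylinder of \cite{YGGS} is a single parallel analytic layer. Every $D$ of positive measure is allowed there for every $w$ satisfying \eqref{hyp}. Such a $w$ may be nowhere continuous and may have essential infimum zero on every interval.
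\item The choice $w=b$ gives a scalar conductivity, possibly with infinitely many curved interfaces and infinite total variation. For controls in $\Om_0$, the cost is uniform in the number and spacing of the interfaces.
\end{itemize}

Proposition \ref{sharp} shows that the orders $\sqrt\la$ and $1/T$ and the restriction $\alpha<2$ are optimal. Two questions are left open. We do not know whether the exponents for non-parallel layers are optimal. We also do not treat a control set that lies entirely in the part of a non-analytic layer where $A$ fails to be Lipschitz and elliptic.

Section \ref{S2} contains the functional setting and the known propagation results that we use. Section \ref{S3} rewrites the equation in a layer. Section \ref{S4} proves the Carleman estimate and Theorem \ref{T3}. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S5}.

\section{Preliminary results}\label{S2}

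Functions are real-valued unless they are holomorphic extensions. We write $\|\cdot\|$ and $\|\cdot\|_G$ for the norms of $L^2(\Om)$ and $L^2(G)$, and $|\cdot|$ for Euclidean and matrix operator norms. Always $\la\ge1$.

The constants $C,c>0$ and $\vt\in(0,1)$ may change from line to line. They depend on the geometry, on $M$ and $\kappa$, and on the compact sets and the number $\eta$ in the statement at hand. When Lemma \ref{regular} is used outside $\Om_0$, they also depend on the local Lipschitz and ellipticity constants of $A$.

\subsection{Solution spaces}

Set $\cE(u,v)=\int_\Om A\nabla u\cdot\nabla v\,dz$ and $\cE(u)=\cE(u,u)$. Since $A^{-1}$ is locally integrable, this form is closable on $C_0^\infty(\Om)$. Let $H_0^1(\Om;w)$ be the domain of its closure and $\cA\ge0$ the associated self-adjoint operator. The solution of \eqref{eq} is
\begin{equation}\label{duhamel}
\vp(t)=e^{-t\cA}\vp^0+\int_0^te^{-(t-t')\cA}(\mathbf 1_Df)(t')\,dt' .
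\end{equation}
The orthogonal projection onto $E_\la$ is denoted by $\Pi_\la$.

\begin{lemma}\label{reduction}
It suffices to prove Theorems \ref{T1} and \ref{T3} when $\inf w>0$ in every layer, with constants independent of this infimum.
\end{lemma}

\begin{proof}
Replace $w$ by $\max\{w,\e\}$, where $\e\le1/M$. This preserves Assumption \ref{H}. For small $\e$ it does not change $A$ near a given compact subset of $\Oreg$. As $\e\downarrow0$, the forms $\cE_\e$ on $H_0^1(\Om)$ decrease to the restriction of $\cE$ to $H_0^1(\Om)$, which is a core. By monotone convergence of forms \cite[Theorem VIII.3.11]{Kato}, $\cA_\e\to\cA$ in the strong resolvent sense. Hence $\phi(\cA_\e)\to\phi(\cA)$ strongly for every bounded continuous $\phi$.

With $\phi(y)=e^{-ty}$ and dominated convergence, \eqref{obs} passes to the limit. For Theorem \ref{T3}, take $\phi=1$ on $[0,\la]$ and $\phi=0$ on $[2\la,\infty)$, and apply the inequality at level $2\la$ to $\phi(\cA_\e)u$.
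\end{proof}

From now until the end of the proof of Theorem \ref{T1}, we assume $\inf w>0$. In particular, $E_\la$ is spanned by finitely many eigenfunctions.

\begin{definition}
A \emph{$\la$-system} is a finite vector $U=(U_i)$ of elements of $E_\la$ such that $\cA U=ZU$ for a constant real matrix $Z$ with $|Z|\le2\la$.
\end{definition}

Every $\la$-system satisfies $\cE(U)\le\la\|U\|^2$. No constant below depends on the number of components.

\begin{lemma}\label{jet}
For each $u\in E_\la$ there is a $\la$-system $U$ such that $|U(z)|^2=\sum_{j\ge0}(2\la)^{-2j}|\cA^ju(z)|^2$.
\end{lemma}

\begin{proof}
Write $u$ as a finite sum of eigenfunctions $u_i$ with eigenvalues $\la_i\le\la$. The sequence $((2\la)^{-j}\cA^ju(z))_j\in\ell^2$ equals $\sum_iu_i(z)e_i$, where $e_i=((\la_i/2\la)^j)_j$. The span of the $e_i$ is invariant under the backward shift, and $\cA$ acts on the sequence as $2\la$ times this shift. Take coordinates in an orthonormal basis of the span.
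\end{proof}

\begin{notation}
For measurable $G,G'\subset\Om$, we write $G\leadsto G'$ if
\[
\|U\|_{G'}\le e^{C\la^\sigma}\|U\|_G^\vt\|U\|^{1-\vt}
\]
for all $\la\ge1$ and all $\la$-systems $U$. This relation is transitive and is stable under finite unions on the right. By H\"older's inequality, it holds whenever the same estimate holds for all scalar $u\in E_\la$.
\end{notation}

\subsection{Propagation of smallness}

We use three known facts. In each of them, the constants depend on the set $E$ only through $\eta$.

\smallskip
\noindent{\bf (P1)} \cite[Theorem 5.1]{LM}. Let $\Div(\widetilde A\nabla v)=0$ in a bounded domain $\mathcal U\subset\R^{d+1}$, with $\widetilde A$ symmetric, Lipschitz and uniformly elliptic. If $K\subset\mathcal U$ is compact and $E\subset K$ has $d$-dimensional Hausdorff content at least $\eta$, then
\[
\sup_K|\nabla v|\le C\big(\sup_E|\nabla v|\big)^\vt\big(\sup_{\mathcal U}|\nabla v|\big)^{1-\vt}.
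\]

\noindent{\bf (P2)} \cite{Ves,ApE}. Suppose that $|\pt^\alpha v|\le M_0C_0^{|\alpha|}|\alpha|!$ for all $\alpha$ on a ball $2\cB$, and that $E\subset\cB$ has measure at least $\eta$. Then $\sup_{\cB}|v|\le CM_0^{1-\vt}\|v\|_{L^1(E)}^\vt$, with constants depending also on $C_0$ and $\cB$. By a chain of balls, the same holds on a closed connected analytic manifold with a fixed finite atlas.

\smallskip
\noindent{\bf (P3)} Let $v$ be holomorphic in a domain $\cR\subset\mathbb C$, with $|v|\le M_0$. Let $E$ be a subset of a fixed compact real interval in $\cR$, with $|E|\ge\eta$. Then $\sup_K|v|\le CM_0^{1-\vt}\|v\|_{L^1(E)}^\vt$ for each compact $K\subset\cR$. This follows from (P2) and the two-constants theorem.

\smallskip
The next lemma is the argument of Burq and Moyano \cite{BM}.

\begin{lemma}\label{regular}
Let $\cO\subset\Oreg$ be open and connected, let $K\subset\cO$ be compact, and let $G\subset K$ with $|G|\ge\eta$. Then, for all $u\in E_\la$,
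\[
\sup_{K\times[-1,1]}\big|\cosh(y\sqrt\cA)u(z)\big|\le e^{C\sqrt\la}\|u\|_G^\vt\|u\|^{1-\vt}.
\]
In particular, $G\leadsto K$.
\end{lemma}

\begin{proof}
The function $v=\cA^{-1/2}\sinh(y\sqrt\cA)u$ solves $\pt_y^2v+\Div(A\nabla v)=0$. In a chart of $\cO$, this is an equation of the type in (P1). Interior estimates give $|\nabla_{z,y}v|\le Ce^{3\sqrt\la}\|u\|$ on compact subsets of $\cO\times(-3,3)$.

At $y=0$ we have $\nabla_{z,y}v=(0,u)$. By Chebyshev's inequality, one of finitely many fixed charts contains a set $G'\subset G$ with $|G'|\ge c\eta$ on which $|u|\le C\|u\|_G$. Apply (P1) with $E=G'\times\{0\}$, and then along a finite chain of overlapping charts. Since $\pt_yv=\cosh(y\sqrt\cA)u$, the lemma follows.
\end{proof}

\section{Layer variables}\label{S3}

Fix a layer. The flow of $\nabla r/|\nabla r|^2$ gives coordinates $(\theta,r)\in\Sigma\times[0,\ell]$ in which $\pt_r$ is orthogonal to the level sets. In an analytic layer these coordinates are analytic. Put $m=|\nabla r|^{-2}$ and define smooth measures $\mu_r$ on $\Sigma$ by $dz=m\,d\mu_r\,dr$. The energy in the layer is then
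\[
\int_0^\ell\Big(w\int_\Sigma|\pt_ru|^2d\mu_r+b\,\mathfrak b_r(u,u)\Big)dr,\qquad
\mathfrak b_r(u,v)=\int_\Sigma m\,\nabla_\Sigma u\cdot\nabla_\Sigma v\,d\mu_r ,
\]
where $\nabla_\Sigma$ is the gradient along the level set. The form $\mathfrak b_r$ defines a nonnegative self-adjoint elliptic operator $B$ on $L^2(\Sigma,\mu_r)$, with coefficients smooth in $(\theta,r)$. In general, the operators $B$ at different values of $r$ do not commute.

\begin{notation}
A \emph{passage} is a compact interval of values of $r$, parametrized by $x=\pm r+{\rm const}\in[0,l]$. It either lies in $(0,\ell)$, or starts in $(0,\ell)$ and ends at $x=l$ on a face contained in $\pt\Om$. On a passage we write $a(x)=w(r)$ and regard $b,B,\mu,\mathfrak b$ as functions of $x$. A prime denotes $\pt_x$. The inner product and norm of $L^2(\Sigma,\mu_x)$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|_x$.
\end{notation}

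By \eqref{hyp}, every passage satisfies
\begin{equation}\label{pass}
\int_0^l\frac{(l-x)^\kappa}{a}\,dx\le C .
\end{equation}
For a $\la$-system $U$, put $V=aU'$. Then
\begin{equation}\label{layer}
V'=bBU-mZU-\varpi V,\qquad \varpi=\pt_x\log\frac{d\mu_x}{d\mu_0}.
\end{equation}
The coefficients are smooth in $\theta$, so tangential difference quotients show that all $\theta$-derivatives of $U$ belong to $H^1$ on the passage. Thus $U\in L^2(0,l;H^2(\Sigma))$ and $U,V\in H^1(0,l;L^2(\Sigma))$. This regularity is used only qualitatively.

The next lemma recovers Cauchy data on a thin slab from the values of $U$ on a measurable family of level sets.

\begin{lemma}\label{slab}
Let $I\subset(0,\ell)$ be a compact interval and let $X\subset I$ with $|X|\ge\eta$. There is an interval $I_0\subset I$ with $|I_0|\ge c/\la$ such that every $\la$-system satisfies
\[
\|U\|_{\Sigma\times I_0}+\|w\pt_rU\|_{\Sigma\times I_0}\le C\la\|U\|_{\Sigma\times X}.
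\]
\end{lemma}

\begin{proof}
Cut $I$ into equal intervals of length $\delta\in[c_0/(2\la),c_0/\la]$, where $c_0$ is a small constant. One of them, $J$, satisfies $|J\cap X|\ge\eta\delta/\ell$. Divide $J$ into three consecutive intervals, each containing one third of $J\cap X$, and let $I_0$ be the middle one.

Let $\chi(r)$ vanish outside $J$, with $\chi'=\pm3|J\cap X|^{-1}\mathbf 1_X$ on the two outer intervals and $\chi=1$ on $I_0$. Testing the equation with $\chi^2U$ gives
\[
\cE(\chi U)=(ZU,\chi^2U)_{L^2(\Om)}+\iint w(\chi')^2|U|^2d\mu_r\,dr\le2\la\|\chi U\|^2+C\la^2\|U\|_{\Sigma\times X}^2 .
\]
On the other hand, $|\chi U|^2\le\int_Jw^{-1}dr\int_Jw|\pt_r(\chi U)|^2dr$, so $\|\chi U\|^2\le C\delta\,\cE(\chi U)$. For small $c_0$, the term $2\la\|\chi U\|^2$ is therefore absorbed. We conclude using $w^2\le Mw$.
\end{proof}

\begin{lemma}\label{analytic}
In an analytic layer, let $I\subset(0,\ell)$ be a compact interval and let $G\subset\Sigma\times I$ with $|G|\ge\eta$. Then $G\leadsto\Sigma\times X$ for some $X\subset I$ with $|X|\ge c\eta$.
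\end{lemma}

\begin{proof}
We first show that, in the charts of a finite analytic atlas of $\Sigma$,
\begin{equation}\label{tang}
|\pt_\theta^\alpha u(\theta,r)|\le e^{C\sqrt\la}C^{|\alpha|}|\alpha|!\,\|u\|\qquad(u\in E_\la,\ r\in I).
\end{equation}
We use the nested-domain induction of \cite{MN}, in the variables $\theta$ only. In a coordinate box $\cB_0$ compactly contained in the open layer,
\[
-\pt_r(w\,c_1\pt_ru)-\Div_\theta(b\,c_2\nabla_\theta u)=c_3\,\cA u .
\]
Here $c_1$ and the matrix $c_2$ are uniformly positive, and $|\pt^\alpha_\theta c_i|\le C_0^{|\alpha|+1}|\alpha|!$ with $C_0\ge1$.

Fix an integer $J\ge\sqrt\la$ and concentric boxes $\cB_0\supset\dots\supset\cB_{J+1}=\frac12\cB_0$ with gaps at least $c/J$. Set $Y_{-1}=1$ and, for $0\le i\le J$,
\[
Y_i=\sup\big\{\|(\sqrt w\,\pt_r,\nabla_\theta)\pt_\theta^\alpha u\|_{L^2(\cB_{i+1})}:\ |\alpha|=i,\ u\in E_\la,\ \|u\|\le1\big\}.
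\]
Apply $\pt_\theta^\alpha$ to the equation, with $|\alpha|=i$, and test with $\chi^2\pt_\theta^\alpha u$. Here $\chi$ is supported in $\cB_i$, equals $1$ on $\cB_{i+1}$, and satisfies $|\nabla\chi|\le CJ$. The contributions to $Y_i$ are as follows.
\begin{itemize}
\item The cutoff contributes $CJY_{i-1}$.
\item The terms with $j\ge1$ derivatives on $c_1$ or $c_2$ contribute $C(C_0J)^jY_{i-j}$, because $\binom ij j!\le J^j$.
\item The right side contributes $CJ\sum_{j=0}^i(C_0J)^jY_{i-j-1}$, because $\la^{-1}\cA u$ again lies in the unit ball of $E_\la$ and $\la\le J^2$.
\end{itemize}
Hence $Y_i\le C\sum_{j=1}^{i+1}(C_0J)^jY_{i-j}$, and induction gives $Y_i\le((C+1)C_0J)^{i+1}$.

Choose $J=i+\lceil\sqrt\la\rceil$ and use $J^{i+1}\le(i+1)!\,e^J$. Since $\int w^{-1}dr\le C$ on the box,
\[
\sup_r\|v(\cdot,r)\|_{L^2}\le C\big(\|v\|_{L^2}+\|\sqrt w\,\pt_rv\|_{L^2}\big)
\]
on $\frac12\cB_0$. Sobolev's inequality in $\theta$ and a finite covering now yield \eqref{tang}.

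Let $G_r$ be the section of $G$ at level $r$, and put $X=\{r\in I:\mu_r(G_r)\ge c\eta\}$. For small $c$, Fubini's theorem gives $|X|\ge c\eta$. For $r\in X$, \eqref{tang} and (P2) give
\[
\sup_\Sigma|u(\cdot,r)|\le e^{C\sqrt\la}\|u(\cdot,r)\|_{L^2(G_r)}^\vt\|u\|^{1-\vt}.
\]
Square, integrate over $X$ and apply H\"older's inequality.
\end{proof}

\section{Observability across the layers and spectral inequalities}\label{S4}

\subsection{Carleman estimate}

Fix a passage and a parameter $\tau\ge1$. Given a measurable function $\nu$ with $\tau^2\le\nu\le\Lambda\tau^2$, define $n_\pm$ and $h$ by
\[
n_+'=b\nu-\frac{n_+^2}a,\quad n_+(0)=\tau;\qquad n_-'=\frac{n_-^2}a-b\nu,\quad n_-(l)=\tau;\qquad h=\exp\int_0^x\frac{n_+}a .
\]
Let $n_\pm^0$ be the solutions for $\nu\equiv\tau^2$.

\begin{lemma}\label{weights}
These functions exist on $[0,l]$. With constants depending also on $\Lambda$:

{\rm(a)} $0<n_\pm\le C\tau$ and $1/n_+(x)\le1+\int_0^xa^{-1}$;

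{\rm(b)} $h(x)\le e^{C\tau}(l-x)^{-\kappa}$ and $\int_0^lb\nu/n_+\,dx\le C\tau$;

{\rm(c)} $h(x_2)\ge\frac12e^{c\tau(x_2-x_1)}h(x_1)$ for $x_1\le x_2$;

{\rm(d)} $n_\pm^0\le n_\pm\le\Lambda n_\pm^0$.
\end{lemma}

\begin{proof}
The linear system $h'=\widetilde h/a$, $\widetilde h'=b\nu h$, with $h(0)=1$ and $\widetilde h(0)=\tau$, has a positive increasing solution, and $n_+=\widetilde h/h$. Above the level $M\sqrt\Lambda\,\tau$ we have $n_+'\le0$, and always $(1/n_+)'\le1/a$. This proves (a) for $n_+$. The function $n_-$ is treated by reflection.

For (b), the function $y=\widetilde h+\tau(l-x)^\kappa h$ satisfies
\[
y'\le\tau\Big(M\Lambda(l-x)^{-\kappa}+\frac{(l-x)^\kappa}a\Big)y .
\]
By \eqref{pass} and $\kappa<1$, we get $y\le\tau e^{C\tau}$. It remains to note that $b\nu/n_+=(\log\widetilde h)'$.

For (c), the bound $\widetilde h(x+\xi)\ge M^{-1}\tau^2\xi\,h(x)$ gives $h(x+1/\tau)\ge(1+\frac1{2M^2})h(x)$, and we iterate. For (d), $n_+^0$ is a subsolution and $\Lambda n_+^0$ is a supersolution of the equation for $n_+$. The same holds for $n_-$ after reflection.
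\end{proof}

\begin{notation}\label{N}
Let $\beta_0\ge1$ be a constant, to be fixed below in terms of the geometry alone. Choose
\[
\beta=\beta_0+\frac{b\tau}{n_+^0+n_-^0},\qquad \nu(x)=\tau^2\exp\int_x^l\beta .
\]
Lemma \ref{weights}(b) with $\Lambda=1$ gives $\int_0^l\beta\le C$. Hence $\tau^2\le\nu\le\Lambda\tau^2$ with $\Lambda$ independent of $\tau$. For this $\nu$, set
\[
p=\frac{n_++n_-}a,\qquad s=\frac{b\nu}{n_++n_-},\qquad\gamma=1+\frac{n_-}{n_+}.
\]
\end{notation}

Parts (a) and (d) of the lemma give
\begin{equation}\label{sizes}
s\ge c\tau,\qquad cs\le\tau\beta\le Cs,
\end{equation}
and the two Riccati equations give
\begin{equation}\label{gamma}
\gamma'=(\gamma-1)p-\gamma^2s .
\end{equation}

To reach the exponent $1/2$, we include the zero-order term in the weight. Let $Z_0$ be a real square matrix with $|Z_0|\le\tau^2/(20M)$. Define matrices $N_\pm$ by
\[
N_+'=b\nu-Z_0-a^{-1}N_+^2,\quad N_+(0)=\tau;\qquad N_-'=a^{-1}N_-^2-b\nu+Z_0,\quad N_-(l)=\tau .
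\]

\begin{lemma}\label{matrix}
The matrices $N_\pm$ exist on $[0,l]$, and $|N_\pm-n_\pm|\le n_\pm/20$.
\end{lemma}

\begin{proof}
Write $N_+=n_+(1+\Delta)$. Then $\Delta(0)=0$ and
\[
\Delta'+\Big(\frac{n_+}a+\frac{b\nu}{n_+}\Big)\Delta=-\frac{n_+}a\Delta^2-\frac{Z_0}{n_+}.
\]
As long as $|\Delta|\le1/5$, the norm of the right side is at most $\frac1{20}(n_+/a+b\nu/n_+)$. Duhamel's formula then gives $|\Delta|\le1/20$, so this bound persists on $[0,l]$. For $N_-$, reflect $x$.
\end{proof}

Let $H$ solve $H'=a^{-1}N_+H$ and equal the identity at some chosen point. Put
\[
W=N_++N_-,\qquad P=a^{-1}W,\qquad S=b\nu W^{-1}.
\]
All these matrices lie in the algebra generated by $Z_0$. They therefore commute with each other, and they commute with $B$, which acts on each component. Lemma \ref{matrix} gives
\begin{equation}\label{close}
|P-p|\le\frac p{20},\qquad|S-s|\le\frac s{19},\qquad|W^{-1}|\le\frac2{n_+},\qquad|W^{-1}N_+|\le2 .
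\end{equation}
For a vector $\xi\ne0$, the derivative of $\log|H\xi|$ lies between $n_+/(2a)$ and $2n_+/a$. Consequently, for $x_1\le x_2$,
\begin{equation}\label{growth}
|H(x_2)H(x_1)^{-1}|\le\Big(\frac{h(x_2)}{h(x_1)}\Big)^2,\qquad|H(x_1)H(x_2)^{-1}|\le\Big(\frac{h(x_1)}{h(x_2)}\Big)^{1/2}.
\end{equation}

\subsubsection{Computation}

Let $U$ be any vector function on the passage such that
\begin{equation}\label{class}
U\in L^2(0,l;H^2(\Sigma)),\qquad U,\ V=aU'\in H^1(0,l;L^2(\Sigma)).
\end{equation}
Define $F_0=V'-bBU+Z_0U$ and
\begin{equation}\label{unknowns}
\psi=H^{-1}U,\qquad\zeta=(WH)^{-1}(V-N_+U),\qquad\widetilde F_0=(WH)^{-1}F_0 .
\end{equation}
For the computation, assume that $U$ takes values in the span of finitely many eigenfunctions of a fixed Laplacian on $\Sigma$. All the differentiations below are then justified.

The Riccati equations yield
\[
(WH)'=a^{-1}N_-WH,\qquad(V-N_+U)'=b(B-\nu)U+F_0-a^{-1}N_+(V-N_+U).
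\]
With $g=(\nu^{-1}B-1)\psi$, it follows that
\begin{equation}\label{system}
\psi'=P\zeta,\qquad\zeta'=Sg-P\zeta+\widetilde F_0 .
\end{equation}
We consider the functional
\[
F(x)=\langle g,\psi+2\zeta\rangle-\gamma|\zeta|_x^2=\nu^{-1}\mathfrak b_x(\psi,\psi+2\zeta)-\langle\psi,\psi+2\zeta\rangle-\gamma|\zeta|_x^2 .
\]
Write $F'=F_1+F_2+F_3$. The term $F_1$ collects the derivatives of $\psi$, $\zeta$ and $\gamma$. The term $F_2$ comes from the derivative of $\nu^{-1}$, and $F_3$ from the derivatives of $\mathfrak b_x$ and $\mu_x$.

By the symmetry of $B$,
\[
F_1=2\langle g,\psi'+\zeta'\rangle+2\langle(\nu^{-1}B-1)\psi',\zeta\rangle-\gamma'|\zeta|_x^2-2\gamma\langle\zeta',\zeta\rangle .
\]
Substituting \eqref{system} and \eqref{gamma}, we obtain
\begin{equation}\label{identity}
\begin{split}
F_1={}&2\langle Sg,g\rangle-2\langle Sg,\gamma\zeta\rangle+s|\gamma\zeta|_x^2+2\langle\widetilde F_0,g-\gamma\zeta\rangle\\
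&+2\nu^{-1}\langle PB^{1/2}\zeta,B^{1/2}\zeta\rangle+(\gamma-1)\langle(2P-p)\zeta,\zeta\rangle .
\end{split}
\end{equation}
No derivative of $a$ or $b$ has appeared. Since $(\nu^{-1})'=\beta\nu^{-1}$, we also have
\[
F_2=\beta\langle\psi+g,\psi+2\zeta\rangle .
\]

\subsubsection{Estimates}

Put $R^2=|g|_x^2+|\gamma\zeta|_x^2$. Since $\gamma\ge1$, we have $|\zeta|_x\le R$.

First, the second line of \eqref{identity} is nonnegative by \eqref{close}. The first three terms are bounded below by
\[
s\Big(\frac{36}{19}|g|_x^2-\frac{40}{19}|g|_x|\gamma\zeta|_x+|\gamma\zeta|_x^2\Big)\ge\frac s4R^2 .
\]
The fourth term is at most $2\sqrt2R|\widetilde F_0|_x$ in absolute value. Thus
\[
F_1\ge\frac s8R^2-\frac{16}s|\widetilde F_0|_x^2 .
\]

Second, Young's inequality gives $F_2\ge\beta\big(\frac12|\psi|_x^2-5R^2\big)$.

Third, integration by parts on $\Sigma$ and elliptic regularity for $B$ give
\[
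|(\pt_x\mathfrak b_x)(u,v)|\le C\|u\|_{H^2(\Sigma)}|v|_x\le C(|Bu|_x+|u|_x)|v|_x .
\]
Now $\nu\ge1$ and $\nu^{-1}B\psi=g+\psi$. Therefore $|F_3|\le C_0(|\psi|_x^2+R^2)$, where $C_0\ge1$ depends only on the geometry. We fix $\beta_0=4C_0$.

By \eqref{sizes}, there is $\tau_0$ such that $s/8-5\beta-C_0\ge s/16+1$ for $\tau\ge\tau_0$. Adding the three bounds gives
\begin{equation}\label{mono}
F'\ge\frac\beta4|\psi|_x^2+\Big(\frac s{16}+1\Big)R^2-\frac{16}s|\widetilde F_0|_x^2 .
\end{equation}

\begin{theorem}[Carleman estimate]\label{carleman}
Let $\tau\ge\tau_0$ and $|Z_0|\le\tau^2/(20M)$, and let $U$ satisfy \eqref{class}. Let $\chi$ be Lipschitz on $[0,l]$, with $\chi(0)=0$ and $\chi(l)U(l)=0$. Then, in the notation \eqref{unknowns},
\[
\int_0^l\chi^2\big(\beta|\psi|_x^2+s|\zeta|_x^2\big)dx\le C\int_0^l\frac{\chi^2}s|\widetilde F_0|_x^2\,dx+C\int_0^l(\chi')^2\big(|\psi|_x^2+|\zeta|_x^2\big)dx .
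\]
The constants $\tau_0$ and $C$ depend on the profiles only through $M$ and $\kappa$.
\end{theorem}

\begin{proof}
If $U(l)=0$, then $F(l)=-\gamma|\zeta|_l^2\le0$. Moreover $|F|\le R(|\psi|_x+3|\zeta|_x)$. Hence
\[
\int_0^l\chi^2F'\le-2\int_0^l\chi\chi'F\le\int_0^l\chi^2R^2+\int_0^l(\chi')^2(|\psi|_x+3|\zeta|_x)^2 .
\]
Together with \eqref{mono}, this proves the estimate for finite tangential expansions. For general $U$, apply it to the projections of $U$ onto the first eigenfunctions of the fixed Laplacian. These projections commute with $a\pt_x$, and the corresponding $U,V,F_0$ converge in $L^2$.
\end{proof}

\begin{corollary}\label{cor}
Let $U$ be a $\la$-system. Take $Z_0=Z$ if the layer is parallel and $Z_0=0$ otherwise. For $\tau\ge C\la^\sigma$ and $\chi$ as in Theorem \ref{carleman},
\[
\int_0^l\chi^2|H^{-1}U|_x^2\,dx\le C\int_0^l(\chi')^2\big(1+n_+^{-1}\big)^2|H^{-1}|^2\big(|U|_x^2+|V|_x^2\big)dx .
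\]
\end{corollary}

\begin{proof}
In the parallel case $m=1$, so \eqref{layer} gives $F_0=-\varpi V$, and $|Z_0|\le2\la\le\tau^2/(20M)$. In the other case, $F_0=-\varpi V-mZU$.

Since $(WH)^{-1}V=\zeta+W^{-1}N_+\psi$, in both cases
\[
s^{-1}|(WH)^{-1}\varpi V|_x^2\le C\tau^{-1}(|\psi|_x^2+|\zeta|_x^2).
\]
In the non-parallel case $H$ is scalar and $W^{-1}=s/(b\nu)$. So \eqref{sizes} gives
\[
s^{-1}|(WH)^{-1}mZU|_x^2\le C\la^2\tau^{-4}s|\psi|_x^2\le C\la^2\tau^{-3}\beta|\psi|_x^2 .
\]
For $\tau\ge C\la^\sigma$, these terms are absorbed by the left side of Theorem \ref{carleman}. The last term of that theorem is bounded using \eqref{close}.
\end{proof}

\subsection{Observability of low frequencies}

\begin{proposition}\label{cross}
In any layer, let $I\subset(0,\ell)$ be a compact interval and let $X\subset I$ with $|X|\ge\eta$. Then $\Sigma\times X\leadsto\Sigma\times I$.
\end{proposition}

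\begin{proof}
Let $I_0$ be given by Lemma \ref{slab}, which already bounds $U$ on $\Sigma\times I_0$. By reversing the orientation, it suffices to treat the part of $I$ to the right of $I_0$.

Choose a passage inside $(0,\ell)$ in which $I=[0,l_1]$ and $l=l_1+2l_2$, with $l_2>0$ fixed. On it $n_+^{-1}\le C$. Normalize $H(l_1)$ to be the identity. By \eqref{growth} and Lemma \ref{weights},
\[
|H|\le1\ \text{ and }\ |H^{-1}|\le e^{C\tau}\quad\text{on }I,\qquad|H^{-1}|\le2e^{-c\tau}\quad\text{on }[l_1+l_2,l].
\]
Let $\chi$ vanish to the left of $I_0$, rise linearly to $1$ across $I_0$, equal $1$ up to $l_1+l_2$, and then fall linearly to $\chi(l)=0$. Apply Corollary \ref{cor}. On $I_0$ use $|\chi'|\le C\la$ and Lemma \ref{slab}. On $[l_1+l_2,l]$ use $\cE(U)\le\la\|U\|^2$.

Powers of $\la\le\tau^2$ are absorbed by the exponentials, and we obtain
\[
\|U\|_{\Sigma\times I}\le Ce^{C\tau}\|U\|_{\Sigma\times X}+Ce^{-c\tau}\|U\|\qquad\text{for all }\tau\ge C\la^\sigma .
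\]
Choose $\tau=C\la^\sigma+(C+c)^{-1}\log(\|U\|/\|U\|_{\Sigma\times X})$. If $\|U\|_{\Sigma\times X}=0$, let $\tau\to\infty$ instead.
\end{proof}

\begin{proposition}\label{boundary}
There is a compact set $K_0\subset\Om$ such that $\|U\|\le e^{C\la^\sigma}\|U\|_{K_0}$ for every $\la$-system $U$.
\end{proposition}

\begin{proof}
Consider a face contained in $\pt\Om$. After reflection we may assume that it is $\{r=0\}$. Put $I=[\ell/2,3\ell/4]$.

Use the passage $x=3\ell/4-r$, with $H(0)$ the identity. Then $|H^{-1}|\le1$ and $|H|\le e^{C\tau}r^{-2\kappa}$. Let $I_0$ be given by Lemma \ref{slab} with $X=I$; on it $n_+^{-1}\le C$. Let $\chi$ rise linearly from $0$ to $1$ across $I_0$ and equal $1$ up to the boundary. This is allowed because $U(l)=0$. Corollary \ref{cor} with $\tau=C\la^\sigma$ gives, for small $\delta>0$,
\begin{equation}\label{b1}
\|U\|_{\{\delta<r<\ell/2\}}\le\delta^{-2}e^{C\la^\sigma}\|U\|_{\Sigma\times I}.
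\end{equation}

Next, $\int_r^{3\ell/4}w^{-1}\le Cr^{-\kappa}$ by \eqref{hyp}. For $r<\ell/2$ and $r_1\in I$, it follows that
\[
|U(\theta,r)|^2\le2|U(\theta,r_1)|^2+Cr^{-\kappa}\int_0^\ell w|\pt_rU|^2dr .
\]
Averaging in $r_1$ and integrating gives $\|U\|_{\{r<\delta\}}^2\le C\delta^{1-\kappa}\la\|U\|^2$.

Take $\delta=c\la^{-1/(1-\kappa)}$, with $c$ so small that these strips, over all boundary faces, carry at most half of $\|U\|^2$. Then \eqref{b1} proves the claim. We may take for $K_0$ the complement of the collars $\{r<\ell/4\}$ of the boundary faces.
\end{proof}

\begin{theorem}\label{low}
Let $K\subset\Om_*$ be compact and let $G\subset K$ with $|G|\ge\eta$. Then
\begin{equation}\label{jetineq}
\|u\|\le e^{C\la^\sigma}\sum_{j\ge0}(2\la)^{-j}\|\cA^ju\|_G\qquad\text{for all }u\in E_\la .
\end{equation}
If $K$ lies in the union of $\Om_0$ and the analytic layers, then $C$ depends on $A$ only through $M$ and $\kappa$.
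\end{theorem}

\begin{proof}
Call the open layers and the components of $\Om_0$ \emph{cells}. They cover $\Om$. Say that a cell is \emph{reached} if $G\leadsto K'$ for each of its compact subsets $K'$.

Cover $K$ by finitely many compact sets of the following three kinds. One of them meets $G$ in measure at least $c\eta$, and in each case some cell is reached.
\begin{itemize}
\item A compact subset of a component of $\Om_0$. Here Lemma \ref{regular} applies.
\item A slab $\Sigma\times I$ in an analytic layer. Here we use Lemma \ref{analytic} and then Proposition \ref{cross}.
\item A slab $\Sigma\times I\subset\Oreg$ in any layer. Here we use Lemma \ref{regular} and then Proposition \ref{cross}.
\end{itemize}
These kinds suffice, since inside a layer membership in $\Oreg$ depends only on $r$. The third kind is not needed for the last assertion of the theorem.

If two distinct cells meet, they are a layer and a component of $\Om_0$, and they share a whole margin. By Proposition \ref{cross} and Lemma \ref{regular}, if one of them is reached, so is the other. Since $\Om$ is connected, every cell is reached in finitely many steps, and $G\leadsto K_0$.

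Proposition \ref{boundary} now gives $\|U\|\le e^{C\la^\sigma}\|U\|_G^\vt\|U\|^{1-\vt}$. Hence $\|U\|\le e^{C\la^\sigma}\|U\|_G$. Apply this to the system of Lemma \ref{jet}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\|u\|=1$. Cover $K$ by finitely many closed coordinate balls contained in $\Oreg$. One of them, $K_1$, satisfies $|G\cap K_1|\ge c\eta$.

For a unit vector $\phi\in L^2(K_1)$, consider the entire function
\[
v(y)=(\cosh(y\sqrt\cA)u,\phi)_{L^2(K_1)} .
\]
It is bounded by $e^{2\sqrt\la}$ for $|y|<2$. By Lemma \ref{regular}, it is bounded by $e^{C\sqrt\la}\|u\|_G^\vt$ on $[-1,1]$. By (P3), a bound of the latter form holds on the closed unit disc. Cauchy's inequalities then give
\[
\|\cA^ju\|_{K_1}\le(2j)!\,e^{C\sqrt\la}\|u\|_G^\vt .
\]

Apply \eqref{jetineq} on $K_1$ and split the sum at $J=\lceil C_1\la^\sigma\rceil$. Since $\|\cA^ju\|\le\la^j$, the terms with $j>J$ contribute at most $e^{C\la^\sigma}2^{-J}$. This is at most $1/2$ when $C_1$ is large. For $j\le J$ we have $(2j)!\la^{-j}\le(4J^2/\la)^J$. Thus
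\[
1\le e^{C\la^\sigma}(4J^2/\la)^J\|u\|_G^\vt .
\]
The factor $(4J^2/\la)^J$ is at most $e^{C\sqrt\la}$ if $\sigma=1/2$, and at most $e^{C\la^{2/3}\log(2\la)}$ if $\sigma=2/3$.
\end{proof}

\section{Observability and controllability on measurable subsets}\label{S5}

The powers of $\cA$ in \eqref{jetineq} are time derivatives of the solution. We estimate them by analyticity in time, which needs no regularity of $A$. Write $D_t$ and $D_z$ for the sections of $D$.

\begin{proposition}\label{interp}
Let $K\subset\Om_*$ be compact and $\eta>0$. There is $C_*\ge1$ with the following property. Suppose that $0\le t_1<t_2$ and $\delta=t_2-t_1\le1$. Let $D\subset K\times(t_1,t_2)$ be measurable, with $|\{t:|D_t|\ge\eta\}|\ge\delta/3$. Then every solution of \eqref{eq} with $f=0$ satisfies
\[
\|\vp(t_2)\|\le e^{C_*/\delta^k}\iint_D|\vp|\,dz\,dt+e^{-1/\delta^k}\|\vp(t_1)\| .
\]
\end{proposition}

\begin{proof}
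Assume that $t_1=0$ and $\|\vp(0)\|=1$. Set
\[
u=\Pi_\la\vp,\qquad\widehat D=D\cap\{t>\delta/6\},\qquad\e=\delta^{-1}\iint_{\widehat D}|u|,\qquad\mathcal I=\iint_D|\vp| .
\]
Since $|\widehat D|\ge\eta\delta/6$, the set where $|\widehat D_z|\ge\eta\delta/(12|\Om|)$ has measure at least $\eta/12$. By Chebyshev's inequality, it contains a set $G\subset K$ with $|G|\ge\eta/24$ on which
\[
\delta^{-1}\int_{\widehat D_z}|u(z,t)|\,dt\le24\e/\eta .
\]

The function $u$ is entire in $t$, and $\|u(t)\|\le1$ for ${\rm Re}\,t\ge0$. Let $\cR\subset\mathbb C$ be the $\frac1{12}$-neighborhood of $[\frac16,1]$, and put $M_0(z)=\sup_{t\in\cR}|u(z,\delta t)|$. The mean value inequality on discs of radius $\frac1{12}$ gives $\|M_0\|\le C$. For $z\in G$, (P3) yields
\[
\sup_{|t-\delta|\le\delta/24}|u(z,t)|\le C\e^\vt M_0(z)^{1-\vt}.
\]
Since $\cA^ju=(-\pt_t)^ju$, Cauchy's inequalities give
\[
\|\cA^ju(\delta)\|_G\le Cj!\,(24/\delta)^j\e^\vt\le C\la^j\e^\vt\qquad\text{for }j\le\la\delta/24 .
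\]
For larger $j$ we use $\|\cA^ju(\delta)\|\le\la^j$. Theorem \ref{low} then shows that
\[
\|u(\delta)\|\le e^{C\la^\sigma}\big(\e^\vt+2^{-\la\delta/24}\big).
\]

We have $\|\vp(t)-u(t)\|\le e^{-\la t}$, and hence $\e\le\mathcal I/\delta+Ce^{-\la\delta/6}$. Using $y^\vt\le\epsilon+\epsilon^{-1/\vt}y$ with $\epsilon=e^{-c\la\delta}$, we find
\[
\|\vp(\delta)\|\le e^{C\la^\sigma}\big((\mathcal I/\delta)^\vt+e^{-c\la\delta}\big)\le e^{C\la^\sigma}\big(e^{c\la\delta/\vt}\,\mathcal I/\delta+2e^{-c\la\delta}\big).
\]
Take $\la=C_1\delta^{-k-1}$. Because $(k+1)\sigma=k$, we have $\la^\sigma=C_1^\sigma\delta^{-k}$ and $\la\delta=C_1\delta^{-k}$. A sufficiently large constant $C_1$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
After shrinking $D$, we may assume that $D\subset K\times(0,T)$ with $K\subset\Om_*$ compact. For some $\eta>0$, the set $E=\{t:|D_t|\ge\eta\}$ has positive measure. Let $t_*\in(0,T)$ be a density point of $E$, and define $q\in(0,1)$ by $q^k=C_*/(C_*+1)$.

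Choose $0<\rho\le\min\{1,T-t_*\}$ such that $|(t_*,t_*+y)\setminus E|\le\frac23(1-q)y$ for $0<y\le\rho$. For $i\ge0$, put $t_i=t_*+q^i\rho$ and $\delta_i=t_i-t_{i+1}$. Then $|E\cap(t_{i+1},t_i)|\ge\delta_i/3$ and $(C_*+1)\delta_i^{-k}=C_*\delta_{i+1}^{-k}$. Proposition \ref{interp} therefore gives
\[
e^{-C_*/\delta_i^k}\|\vp(t_i)\|-e^{-C_*/\delta_{i+1}^k}\|\vp(t_{i+1})\|\le\iint_{D\cap\{t_{i+1}<t<t_i\}}|\vp| .
\]
Sum over $i$ and use $\|\vp(T)\|\le\|\vp(t_0)\|$. This proves \eqref{obs} with $C_D=e^{C_*/\delta_0^k}$.

The asserted dependence on $A$ is inherited from Theorem \ref{low}. If $D=G\times(0,T)$ and $T\le1$, we may take $t_*=0$ and $\rho=T$, so that $\delta_0=(1-q)T$. Lemma \ref{reduction} removes the temporary assumption $\inf w>0$.
\end{proof}

\subsection{Controllability on measurable sets}

\begin{proof}[Proof of Theorem \ref{T2}]
We use the standard duality argument. For $y^T\in L^2(\Om)$, let $y(t)=e^{-(T-t)\cA}y^T$. Theorem \ref{T1} for $D'$ gives $\|y(0)\|\le C_{D'}\|y\|_{L^1(D)}$. Hence $y|_D\mapsto-(\vp^0,y(0))$ is a well-defined linear functional on a subspace of $L^1(D)$, of norm at most $C_{D'}\|\vp^0\|$.

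By the Hahn--Banach theorem, it is represented by some $f\in L^\infty(D)$ with the same bound. Extend $f$ by zero. Formula \eqref{duhamel} gives
\[
(\vp(T),y^T)=(\vp^0,y(0))+\iint_Dfy\,dz\,dt=0
\]
for every $y^T$. Thus $\vp(T)=0$.
\end{proof}

\subsection{Optimality}

The following lower bounds come from the classical weighted energy method.

\begin{proposition}\label{sharp}
Let $K\subset\Om$ be compact.

{\rm(i)} Under Assumption \ref{H}, let $G\subset K$. For $D=G\times(0,T)$ and small $T$, any constant in \eqref{obs} is at least $e^{c/T}$. For large $\la$, any constant in an inequality $\|u\|\le C_\la\|u\|_G$ on $E_\la$ is at least $e^{c\sqrt\la}$.

{\rm(ii)} Replace the integral condition in \eqref{hyp} by $1/w\in L^1_{\rm loc}(0,\ell)$, and suppose that $w\le Cr^2$ near a face $\{r=0\}\subset\pt\Om$. Then \eqref{obs} fails for every $T>0$ and every $D\subset K\times(0,T)$.
\end{proposition}

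\begin{proof}
Let $\omega>0$ be Lipschitz, with $A\nabla\omega\cdot\nabla\omega\le\rho\,\omega^2$. For a solution with $f=0$,
\[
\frac12\frac d{dt}\|\omega\vp\|^2=-\cE(\omega\vp)+\int_\Om(A\nabla\omega\cdot\nabla\omega)\vp^2dz,
\]
so $\|\omega\vp(t)\|\le e^{\rho t}\|\omega\vp^0\|$.

(i) Take $\vp^0$ of norm one, supported in a closed ball $\cB$ disjoint from $K$. With $\omega=e^{\xi\dist(\cdot,\cB)}$ and $\xi$ a small multiple of $1/t$, we obtain $\|\vp(t)\|_K\le e^{-c/t}$. Since $\|\vp(T)\|\to1$ as $T\to0$, the first claim follows. For the second, $u=\Pi_\la\vp(\la^{-1/2})$ satisfies $\|u\|\to1$ and $\|u\|_K\le2e^{-c\sqrt\la}$.

(ii) Take $\vp^0=\e^{-1/2}\phi(r/\e)$ with $0\ne\phi\in C_0^\infty(1,2)$. Then $c\le\|\vp^0\|\le C$ and $\cE(\vp^0)\le C$. Jensen's inequality for the spectral measure gives $\|\vp(T)\|\ge ce^{-CT}$. Now let $\omega=\min\{\max\{r,\e\},r_0\}$, extended by a small fixed constant $r_0$ away from the face. This weight gives $\|\vp(t)\|_K\le C\e$ on $[0,T]$. Letting $\e\to0$ contradicts \eqref{obs}.
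\end{proof}

In particular, suppose that the profile at the boundary is measurable and comparable to $r^\alpha$, with the rest of Assumption \ref{H} in force. Then observability from sets of positive measure lying over a compact subset of $\Om_*$ holds if and only if $\alpha<2$.

\end{document}
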